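# A Short Proof of the Time and Energy Estimates for Neural Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise can steer an unstable system to its equilibrium, and one then asks how long this takes and how much it costs. Zhang, Zhu and Lin (2022) bounded both quantities for three controllers: the linear one, the exponential stabilizer (ES), and the asymptotic stabilizer (AS). We give one short proof of all six bounds, with the same constants. Each bound, read as a function of the starting point, serves as its own test function, so a single application of Itô's formula on an annulus suffices. The coefficients are assumed locally Lipschitz. The time bounds need each controller's Lyapunov condition only outside the target ball. As in the original, the energy bounds also need a one-sided linear bound on the drift and a linear bound on the controller. The proof uses no moment estimate, no Gronwall inequality, and no stability or non-explosion theorem.

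## 1 Introduction

A stochastic controller acts through the diffusion term of a stochastic differential equation (SDE). Zhang, Zhu and Lin (2022), cited below as [ZZL], train neural controllers of this kind to satisfy the hypotheses of two stability theorems, due to Mao (2007) and to Appleby, Mao and Rodkina (2008). Their own main theoretical result is quantitative. It bounds the expected time to reach a small ball and the expected energy spent on the way, and it is stated in three parts as their Theorems 4.1–4.3.

In this article we prove all three parts together. Time and energy are both integrals of a running cost, namely $1$ and $\|u\|_{\rm F}^2$. A nonnegative function that decreases on average at least as fast as a cost accumulates is an upper bound for that cost. The right-hand sides in [ZZL] already have this property, so it is enough to differentiate them. The contributions are:

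- deriving the six bounds from one inequality, with the linear controller treated as an instance of the ES;
- reducing the energy bounds to the scalar identity $w'+\lambda w=-\kappa^2$, in place of estimating a second moment and then integrating it;
- showing that the ES and AS time bounds need no growth assumption, since the same inequality excludes explosion before the target is reached;
- recovering, as a by-product, the two stability theorems that [ZZL] quote.

The main proof consists of the computations in Section 3 and Appendices A.1–A.2.

### 1.1 Related Works

**• Time and Energy of Stochastic Control.** The estimates and their constants belong to [ZZL], as do the functions $\log V$, $\|x\|^\alpha$ and $\|x\|^2$ that appear in them. Zhang et al. (2023) study the same two quantities for delay equations. Peng and Zhou (2023) treat a finite-time controller that is linear outside the unit ball. The proof of their Theorem 1 obtains the linear time bound for that ball by a stopped Itô argument, which is close to our treatment of time. Their energy estimate concerns $\|u\|^q$ with $q<1$.

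The arXiv version of [ZZL] omits its appendix, and we have not been able to consult the proofs given there. Our comparison is therefore with the standard route, which to our recollection is theirs. It applies Itô's formula up to the hitting time for each controller, and then integrates a Gronwall bound for the second moment.

**• Test Functions for Diffusions.** Our tools are classical. Lemma 2.3 is Dynkin's formula written as an inequality. Its use for hitting times and non-explosion is found in Khasminskii (2012, Chapter 3) and Meyn and Tweedie (1993). Bounding a cost by a supersolution of the backward equation is the verification method of stochastic control (Fleming and Soner, 2006). Appendix A.3 uses the maximal inequality of Kushner (1967) and the small powers of Lyapunov functions familiar from Khasminskii (2012). We claim only the shorter derivation that these tools give.

## 2 Preliminaries

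Consider the controlled SDE

$$\mathrm dx=f(x)\,\mathrm dt+u(x)\,\mathrm dB_t,\qquad x(0)=x_0\in\mathbb R^d, \tag{1}$$

where $f:\mathbb R^d\to\mathbb R^d$, $u:\mathbb R^d\to\mathbb R^{d\times r}$, and $B$ is an $r$-dimensional Brownian motion.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm, in which matrix-valued controllers are measured. We fix $0<\varepsilon<\|x_0\|$, put $D=\{x:\|x\|\ge\varepsilon\}$, and set $\inf\emptyset=\infty$.

**Assumption 2.1 (Local Regularity).** The maps $f$ and $u$ are locally Lipschitz.

This is assumed throughout. It gives a unique continuous solution up to an explosion time $\zeta\in(0,\infty]$, and the path is unbounded on $[0,\zeta)$ if $\zeta<\infty$ (Ikeda and Watanabe, 1989, Chapter IV). The next assumption is imposed only where stated.

**Assumption 2.2 (Growth).** There are $L\in\mathbb R$ and $\kappa\ge0$ such that
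$$\langle x,f(x)\rangle\le L\|x\|^2,\qquad \|u(x)\|_{\rm F}\le\kappa\|x\|\qquad (x\in D).$$

The neural controllers in [ZZL, Section 4] vanish at $0$ and have Lipschitz constant $k_u$, so the second inequality holds for them with $\kappa=k_u$.

**Definition 2.1 (Generator).** Put $\mathcal LV=\langle f,\nabla V\rangle+\frac12\operatorname{tr}(uu^\top\nabla^2V)$.

For a scalar $C^2$ function $\varphi$, ordinary differentiation gives

$$\mathcal L\varphi(V)=\varphi'(V)\,\mathcal LV+\tfrac12\varphi''(V)\,\|\nabla V^\top u\|^2,\qquad \mathcal L\|x\|^2=2\langle x,f\rangle+\|u\|_{\rm F}^2. \tag{2}$$

**Definition 2.2 (Convergence Time and Energy Cost).** Put
$$\tau_\varepsilon=\inf\{t<\zeta:\|x(t)\|=\varepsilon\},\qquad \mathcal E(\tau_\varepsilon,T)=\mathbb E\int_0^{\tau_\varepsilon\wedge T}\|u(x(t))\|_{\rm F}^2\,\mathrm dt.$$

For an integer $n>\|x_0\|$, let $\sigma_n$ be the first exit time from the annulus $\{\varepsilon<\|x\|<n\}$.

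**Lemma 2.3 (Dynkin's Inequality).** *Let $0<T<\infty$, let $W(t,x)$ be $C^{1,2}$ near $[0,T]\times D$, and let $h$ be continuous on $D$. Suppose that $\partial_tW+\mathcal LW\le-h$ on $[0,T]\times D$. Then every stopping time $\rho\le T\wedge\sigma_n$ satisfies*

$$\mathbb E\,W(\rho,x(\rho))+\mathbb E\int_0^\rho h(x(t))\,\mathrm dt\le W(0,x_0). \tag{3}$$

See Appendix A.1 for the proof.

## 3 Designing the Test Functions

### 3.1 Remaining Time

We look for a function $H$, of class $C^2$ near $D$, such that

$$H\ge0\ \text{ and }\ \mathcal LH\le-1\ \text{ on }D,\qquad H(x)\to\infty\ \text{ as }\|x\|\to\infty. \tag{4}$$

In each case we take the time bound of [ZZL] and replace $x_0$ by $x$.

**Exponential Stabilizer.** Suppose that $V\in C^2(\mathbb R^d;\mathbb R_+)$ and constants $p,c_1>0$, $c_2\in\mathbb R$, $c_3\ge0$ satisfy

$$V\ge c_1\|x\|^p,\qquad \mathcal LV\le c_2V,\qquad \|\nabla V^\top u\|^2\ge c_3V^2 \tag{ES}$$

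on $D$. By (2),
$$\mathcal L\log V=\frac{\mathcal LV}{V}-\frac{\|\nabla V^\top u\|^2}{2V^2}\le-\frac{c_3-2c_2}{2}.$$
So if $c_3>2c_2$, then (4) holds for

$$H(x)=\frac{2}{c_3-2c_2}\log\frac{V(x)}{c_1\varepsilon^p}. \tag{5}$$

**Asymptotic Stabilizer.** For $\alpha\in(0,1)$, put
$$Q_\alpha(x)=\|x\|^2\big(2\langle x,f(x)\rangle+\|u(x)\|_{\rm F}^2\big)-(2-\alpha)\|x^\top u(x)\|^2.$$
Taking $V=\|x\|^2$ and $\varphi(v)=v^{\alpha/2}$ in (2) gives

$$\mathcal L\|x\|^\alpha=\tfrac\alpha2\|x\|^{\alpha-4}Q_\alpha(x)\qquad(x\ne0). \tag{6}$$

So if

$$\|x\|^{\alpha-4}Q_\alpha(x)\le-\delta_\varepsilon<0 \tag{AS}$$

on $D$, then (4) holds for

$$H(x)=\frac{2(\|x\|^\alpha-\varepsilon^\alpha)}{\alpha\,\delta_\varepsilon}. \tag{7}$$

### 3.2 Remaining Energy

Under Assumption 2.2, formula (2) gives $\mathcal L\|x\|^2\le\lambda\|x\|^2$ on $D$, where $\lambda=\kappa^2+2L$. Take the energy bound of [ZZL], and replace $x_0$ by $x$ and the horizon by the time $T-t$ that remains:

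$$W(t,x)=w(t)\|x\|^2,\qquad w(t)=\kappa^2\int_0^{T-t}e^{\lambda s}\,\mathrm ds. \tag{8}$$

Whatever the sign of $\lambda$, we have $w\ge0$ and $w'+\lambda w=-\kappa^2$ on $[0,T]$. Hence, on $[0,T]\times D$,

$$\partial_tW+\mathcal LW\le(w'+\lambda w)\|x\|^2=-\kappa^2\|x\|^2\le-\|u(x)\|_{\rm F}^2. \tag{9}$$

This one computation serves all three controllers.

## 4 Convergence Time and Energy Cost

We keep the theorem numbers of [ZZL]. Their three energy bounds share the form

$$\mathcal E(\tau_\varepsilon,T_\varepsilon)\le\frac{\kappa^2\|x_0\|^2}{\kappa^2+2L}\Big[\exp\big((\kappa^2+2L)\,T_\varepsilon\big)-1\Big]. \tag{10}$$

If $\kappa^2+2L=0$, the right-hand side means $\kappa^2\|x_0\|^2T_\varepsilon$. In each theorem, Assumption 2.1 holds and $0<\varepsilon<\|x_0\|$.

**Theorem 4.1 (Linear Controller).** *Let $r=1$ and $u(x)=kx$. Suppose that $\langle x,f(x)\rangle\le L\|x\|^2$ on $D$ and $k^2>2L$. Then*
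$$\mathbb E[\tau_\varepsilon]\le T_\varepsilon=\frac{2\log(\|x_0\|/\varepsilon)}{k^2-2L},$$
*and (10) holds with $\kappa=|k|$.*

**Theorem 4.2 (ES).** *Suppose that (ES) holds on $D$ with $c_3>2c_2$. Then*
$$\mathbb E[\tau_\varepsilon]\le T_\varepsilon=\frac{2\log\big(V(x_0)/(c_1\varepsilon^p)\big)}{c_3-2c_2}.$$
*If Assumption 2.2 also holds, then so does (10).*

**Theorem 4.3 (AS).** *Suppose that (AS) holds on $D$ for some $\alpha\in(0,1)$. Then*
$$\mathbb E[\tau_\varepsilon]\le T_\varepsilon=\frac{2(\|x_0\|^\alpha-\varepsilon^\alpha)}{\alpha\,\delta_\varepsilon}.$$
*If Assumption 2.2 also holds, then so does (10).*

The common proof is in Appendix A.2.

**Remark 4.4 (Strength).** The hypotheses of [ZZL] imply those above. Substituting each $T_\varepsilon$ into (10), with $\kappa=|k|$ or $\kappa=k_u$, gives exactly their energy bounds. Inside the target ball we assume only regularity. Theorem 4.3 also omits their separate nondegeneracy condition on $x^\top u(x)$.

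**Remark 4.5 (What Is Saved).** For the energy, the standard route derives an integral inequality for the second moment, checks that this moment is finite, applies Gronwall's inequality, exchanges expectation with the time integral, and integrates. Line (9) replaces these steps and feeds the same lemma that bounds the time.

For the time, the test functions are the usual ones and the saving is smaller. We need not know beforehand that the solution is global or that $\tau_\varepsilon$ is finite, and we never evaluate a stochastic integral at an unbounded time.

## 5 Illustrations

Nothing in this section is used in proving Theorems 4.1–4.3.

### 5.1 Why the Annulus Is Needed

One might try to shorten the proof further by applying Itô's formula at $\tau_\varepsilon$ and declaring the stochastic integral to have mean zero. That step can fail under the hypotheses of [ZZL].

**Example 5.1.** Let $d=r=1$, $\varepsilon=1$, $x_0=16$ and $u(x)=2x$. Let $f$ be odd, with $f(x)=-x$ on $[0,1]$ and $f(x)=x-2\sqrt x$ for $x\ge1$. Then $Q_{1/2}(x)=2x^3(f(x)-x)\le0$ everywhere, and (AS) is an equality on $D$ with $\alpha=\frac12$ and $\delta_\varepsilon=4$.

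Thus $H(x)=\sqrt{|x|}-1$ satisfies $\mathcal LH=-1$ on $D$, and Itô's formula gives
$$\int_0^{\tau_\varepsilon}\sqrt{x(t)}\,\mathrm dB_t=\tau_\varepsilon-3.$$
Theorem 4.1 applies with $L=1$ and $k=2$, and gives $\mathbb E[\tau_\varepsilon]\le\log16<3$. The stochastic integral therefore has strictly negative mean.

### 5.2 The Two Stability Theorems

Lemma 2.3 also yields the results quoted as Theorems 2.2 and 2.3 in [ZZL].

**Proposition 5.2.** *Let Assumption 2.1 hold, with $f(0)=0$ and $u(0)=0$, and let $x_0\in\mathbb R^d$.*

*(a) (Mao, 2007) If $V(0)=0$ and (ES) holds for all $x\ne0$, then almost surely $\zeta=\infty$ and*
$$\limsup_{t\to\infty}\frac1t\log\|x(t)\|\le-\frac{c_3-2c_2}{2p}.$$

*(b) (Appleby et al., 2008) If $x^\top u(x)\ne0$ for all $x\neq0$, and $Q_\alpha\le0$ on $\mathbb R^d$ for some $\alpha\in(0,1)$, then almost surely $\zeta=\infty$ and $x(t)\to0$.*

See Appendix A.3 for the proof.

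## 6 Conclusion and Future Works

The time and energy bounds of [ZZL] are supersolutions for the running costs $1$ and $\|u\|_{\rm F}^2$, and this observation proves all six with their original constants. Two questions remain for applications: (i) whether a network trained to satisfy $W\ge0$ and $\partial_tW+\mathcal LW\le-\|u\|_{\rm F}^2$ gives useful improvements over the quadratic choice (8), and (ii) how to certify the inequalities on all of $D$ when training enforces them only at sample points.

## References

- Appleby, J. A. D., Mao, X., and Rodkina, A. Stabilization and destabilization of nonlinear differential equations by noise. *IEEE Transactions on Automatic Control*, 53(3):683–691, 2008.
- Fleming, W. H. and Soner, H. M. *Controlled Markov Processes and Viscosity Solutions*. 2nd ed., Springer, 2006.
- Ikeda, N. and Watanabe, S. *Stochastic Differential Equations and Diffusion Processes*. 2nd ed., North-Holland, 1989.
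- Khasminskii, R. *Stochastic Stability of Differential Equations*. 2nd ed., Springer, 2012.
- Kushner, H. J. *Stochastic Stability and Control*. Academic Press, 1967.
- Mao, X. *Stochastic Differential Equations and Applications*. 2nd ed., Horwood, 2007.
- Meyn, S. P. and Tweedie, R. L. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability*, 25:518–548, 1993.
- Peng, X. and Zhou, S. Finite-time stochastic control for complex dynamical systems: The estimate for control time and energy consumption. arXiv:2307.07939, 2023.
- [ZZL] Zhang, J., Zhu, Q., and Lin, W. Neural stochastic control. *NeurIPS*, 2022. arXiv:2209.07240.
- Zhang, J., Zhu, Q., Yang, W., and Lin, W. SYNC: Safety-aware neural control for stabilizing stochastic delay-differential equations. *ICLR*, 2023.

## A Appendix

### A.1 Proof of Lemma 2.3

Up to time $\rho$, the pair $(t,x(t))$ stays in the compact set $[0,T]\times\{\varepsilon\le\|x\|\le n\}$. Itô's formula and the hypothesis give
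$$W(\rho,x(\rho))+\int_0^\rho h(x(t))\,\mathrm dt\le W(0,x_0)+\int_0^\rho\nabla W(t,x(t))^\top u(x(t))\,\mathrm dB_t.$$
The last integrand is bounded and $\rho\le T$, so that integral has mean zero. Taking expectations gives (3). ∎

### A.2 Proof of Theorems 4.1–4.3

**Time.** Take $H$ from (5) for Theorem 4.2 and from (7) for Theorem 4.3. It satisfies (4), and $H(x_0)=T_\varepsilon$. For every $T>0$, inequality (3) with $W=H$ and $h=1$ reads
$$\mathbb E\,H(x(T\wedge\sigma_n))+\mathbb E[T\wedge\sigma_n]\le T_\varepsilon,$$
and both terms on the left are nonnegative.

The first term excludes explosion before the target is reached. On the event $\{\zeta\le T,\ \tau_\varepsilon=\infty\}$ we have $\|x(T\wedge\sigma_n)\|=n$. This event therefore has probability at most $T_\varepsilon/\min_{\|x\|=n}H$, which tends to $0$. As $T$ is arbitrary, almost surely $\tau_\varepsilon<\infty$ or $\zeta=\infty$. In either case, continuity of the path gives $\sigma_n\uparrow\tau_\varepsilon$.

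Monotone convergence in the second term, as $n,T\to\infty$, now gives $\mathbb E[\tau_\varepsilon]\le T_\varepsilon$.

**Energy.** Take $W\ge0$ from (8) with $T=T_\varepsilon$. By (9), inequality (3) applies with $h=\|u\|_{\rm F}^2$ and gives
$$\mathbb E\int_0^{T_\varepsilon\wedge\sigma_n}\|u(x(t))\|_{\rm F}^2\,\mathrm dt\le W(0,x_0)=\kappa^2\|x_0\|^2\int_0^{T_\varepsilon}e^{(\kappa^2+2L)s}\,\mathrm ds.$$
Since $\sigma_n\uparrow\tau_\varepsilon$, monotone convergence gives (10). This proves Theorems 4.2 and 4.3.

**Linear controller.** Under the hypotheses of Theorem 4.1, Assumption 2.2 holds with $\kappa=|k|$. By (2), condition (ES) holds on $D$ with
$$V=\|x\|^2,\qquad p=2,\qquad c_1=1,\qquad c_2=k^2+2L,\qquad c_3=4k^2.$$
Here $c_3-2c_2=2(k^2-2L)>0$, so Theorem 4.2 gives Theorem 4.1. ∎

### A.3 Proof of Proposition 5.2

By uniqueness, a solution that reaches $0$ stays there, so we may assume $x_0\ne0$. Let $W\ge0$ be continuous with $W(t,0)=0$. Suppose that for $x\neq0$ it is $C^{1,2}$ and satisfies $\partial_tW+\mathcal LW\le0$. For $R>0$, put $\rho_R=\inf\{t<\zeta:W(t,x(t))\ge R\}$. Inequality (3) with $h=0$ and $\rho=\rho_R\wedge T\wedge\sigma_n$ gives
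$$R\,\mathbb P(\rho_R\le T\wedge\sigma_n)\le W(0,x_0).$$
If $\rho_R<\infty$, the path on $[0,\rho_R]$ is compact and avoids $0$. Letting $T,n\to\infty$ and $\varepsilon\downarrow0$ therefore yields

$$\mathbb P\Big(\sup_{t<\zeta}W(t,x(t))>R\Big)\le\frac{W(0,x_0)}R. \tag{11}$$

**(a)** Fix $\theta\in(0,1)$ and put $\gamma=c_2-(1-\theta)c_3/2$. By (2) and (ES), $\mathcal L(V^\theta)\le\theta\gamma V^\theta$ for $x\ne0$. So (11) applies to $W=e^{-\theta\gamma t}V^\theta$, and there is an almost surely finite $C$ with
$$c_1\|x(t)\|^p\le V(x(t))\le Ce^{\gamma t}\qquad(t<\zeta).$$
Hence $\zeta=\infty$ and $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|\le\gamma/p$ almost surely. Let $\theta\downarrow0$ along a sequence.

**(b)** By (6), inequality (11) applies to $W=\|x\|^\alpha$ and gives

$$\mathbb P\Big(\sup_{t<\zeta}\|x(t)\|>R\Big)\le(\|x_0\|/R)^\alpha. \tag{12}$$

So almost surely the path is bounded and $\zeta=\infty$.

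Next, $Q_{\alpha/2}=Q_\alpha-\frac\alpha2\|x^\top u\|^2<0$ for $x\ne0$. By (6), the continuous function $h=-\mathcal L\|x\|^{\alpha/2}$ has a positive minimum $m$ on $\{\varepsilon\le\|x\|\le n\}$. Inequality (3) gives $m\,\mathbb E[T\wedge\sigma_n]\le\|x_0\|^{\alpha/2}$ for all $T$, so every $\sigma_n$ is almost surely finite. Since the path is bounded, $\tau_\varepsilon<\infty$ almost surely.

By the strong Markov property, we may apply (12) to the solution restarted at $\tau_\varepsilon$. This gives
$$\mathbb P\Big(\limsup_{t\to\infty}\|x(t)\|>R\Big)\le(\varepsilon/R)^\alpha.$$
Let $\varepsilon\downarrow0$ and then $R\downarrow0$. ∎
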